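# Learning Team Decisions from Bandit Feedback: A Dimension Threshold for Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a team that repeatedly faces a static linear quadratic Gaussian decision problem with unknown cost and measurement matrices. Each agent sees only its own measurement and the common loss. We ask whether sensor noise can replace deliberate exploration. For independent sensor noises of known covariance, the generic answer depends only on the dimensions. Let the state have dimension $n$, and let agent $i$ have $p_i$ measurements and $m_i$ decisions. If the numbers $\min(p_i,n)-m_i$ are nonnegative and sum to at least $n-1$, one decentralized algorithm has regret $O(\log T)$ on almost every instance, and this order is optimal. Otherwise every algorithm has worst-case regret $\Omega(\sqrt T)$ on every open set of instances.

## I. Introduction

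The team theory of Marschak [1] and Radner [2] describes agents who share a cost but act on different information. Kjellqvist and Gattami [3] studied how such a team can learn its optimal policy when the problem data are unknown. They obtained regret $O(\log T)$ when gradients are observed and $O(\sqrt T)$ when only the loss is observed. The latter is the best bandit rate we know of for this problem, and it agrees with Shamir's lower bound for quadratic functions in additive noise [4].

In the bandit algorithm of [3], an agent uses its measurement to act but discards it when learning. Yet the measurement contains noise, which perturbs the decision even under the optimal policy. This article asks *when that perturbation is enough to learn from*. With $\bar p_i=\min(p_i,n)$, the answer is the condition

$$m_i\le \bar p_i\ \text{ for all } i,\qquad \sum_{i=1}^N(\bar p_i-m_i)\ \ge\ n-1. \tag{$\star$}$$

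The contributions are as follows.

- Under $(\star)$, a deterministic decentralized algorithm has bandit regret $O(\log T)$ on almost every instance, including the numerical example of [3]. Under a stronger dimension condition, the noise covariances may also be unknown.
- The order $\log T$ is optimal. If $(\star)$ fails, the optimal order is $\sqrt T$, even when the agents pool their past observations.
- With two or more agents, any algorithm that learns from the losses alone has worst-case regret $\Omega(\sqrt T)$. No zeroth-order optimization method can therefore attain our rate.

One consequence is that decentralization can make learning faster. Merging two or more agents into a single decision maker always violates $(\star)$. The merged agent then has regret of order $\sqrt T$ against its own, lower, optimal cost.

### A. Outline

Sections II and III give background and the model. Section IV shows what optimal play reveals about the parameters. Section V contains the algorithm, Section VI the lower bounds, and Section VII an example. Section VIII concludes.

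## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $[A]_i$ for a block row, $[A]_{ii}$ for a diagonal block, $A^+$ for the pseudoinverse, and $e_a$ for a coordinate vector. The letter $c$ denotes positive constants that may change between occurrences and never depend on $T$.

### B. Logarithmic and Square-Root Regret

In adaptive control, regret of order $\sqrt T$ arises when a parameter change is invisible under the optimal policy but alters that policy [5], [6]. Ziemann and Sandberg [7] exhibited this transition in a memoryless problem. Lale et al. [8] obtained polylogarithmic regret when noise persistently excites the benchmark controller. Recently, Liu [9], [10] classified minimax rates through closed-loop identifiability, and Vignola et al. [11] treated degenerate input costs.

We borrow this viewpoint, its lower-bound techniques, and moment fitting over doubling epochs, as in [10]. Those works concern a single controller that observes states or outputs. Here the cost is unknown, a decision produces only a scalar quadratic response, and the measurements are private.

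### C. Communication through Losses

Signalling through rewards was used in multiplayer bandits by Boursier and Perchet [12]. Our agents send rescaled errors of a common estimate, as in the Schalkwijk–Kailath scheme [13]. They select the range by zooming, as in [14].

### D. Statistical Tools

We use three standard facts.

*Median of means* [15]. For i.i.d. vectors of fixed dimension with variance at most $\sigma^2$, this estimator has error at most $\rho$ with probability at least $1-\beta$ after $c(1+\sigma^2/\rho^2)\log(2/\beta)$ samples.

*Bretagnolle–Huber inequality* [16, Thm. 14.2]. For every event $A$, we have $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$.

*Van Trees inequality* [17]. Consider a smooth model with scalar parameter $\epsilon$ and Fisher information $I(\epsilon)$. Under a smooth compactly supported prior of finite information $I_0$, every estimator satisfies $\mathbb E(\hat\psi-\psi(\epsilon))^2\ge(\mathbb E\psi'(\epsilon))^2/(I_0+\mathbb EI(\epsilon))$.

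## III. Problem Formulation

There are $N$ agents. In each round, agent $i$ picks a gain $K_i\in\mathbb R^{m_i\times p_i}$, where $m_i,p_i\ge1$. Nature then draws fresh independent vectors $x\in\mathbb R^n$ and $v\in\mathbb R^p$, and

$$y_i=C_ix+v_i,\qquad u_i=K_iy_i,\qquad l=|Hx+Du|^2.$$

Agent $i$ observes $(y_i,l)$. Put $m=\sum m_i$, $p=\sum p_i$ and $r=n+m$. Let $\mathcal K$ be the space of block-diagonal gains $K=\operatorname{Diag}(K_1,\dots,K_N)$. With $\xi=(x,u)$ and $Q=[H\ D]^\top[H\ D]$, the loss is $l=\xi^\top Q\xi$.

**Assumption III.1.** The dimensions are known, $Q\succ0$, $x\sim\mathcal N(0,I)$ and $v\sim\mathcal N(0,I)$.

An unknown nonsingular state covariance can be absorbed into $Q$ and $C$. Independent sensor noises with known nonsingular covariances can be whitened locally.

An *instance* is a pair $\theta=(Q,C)$ in $\mathcal P=\mathbb S^r_{++}\times\mathbb R^{p\times n}$. Let $J(K)=\mathbb E\,l$, with minimizer $K^\star(\theta)\in\mathcal K$. By [2], this gain is also optimal among nonlinear team policies. The regret is

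$$R_T(\theta)=\sum_{t=1}^T\mathbb E\,[J(K^t)-J(K^\star)].$$

It differs by $O(1)$ from the hindsight regret used in [3]; see the Appendix.

We distinguish three classes of algorithms, all of which may randomize.

- *Decentralized:* $K_i^t$ depends on past values of $(y_i,l)$.
- *Pooled:* $K^t$ depends on past values of $(y,l)$.
- *Loss-only:* $K^t$ depends on past values of $l$. The bandit algorithm of [3] is in this class.

## IV. Properties of Optimal Play

For a gain $K$, define

$$V=\mathbb E\,yy^\top=CC^\top+I,\qquad \Sigma=\mathbb E\,\xi\xi^\top,\qquad \Gamma_i=\mathbb E\,\xi y_i^\top,\qquad \Gamma=[\Gamma_1\cdots\Gamma_N].$$

The derivative of $J$ with respect to $K_i$ is twice

$$[Q\Gamma_i]_{u_i}=[Q_{ux}+Q_{uu}KC]_i\,C_i^\top+[Q_{uu}]_{ii}K_i. \tag{1}$$

Since $J$ is strongly convex, $K^\star$ is the unique common zero of these affine maps. Hence $K^\star$ is rational in $\theta$, does not depend on $Q_{xx}$, and has blocks of the form $K_i^\star=G_iC_i^\top$. Moreover,

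$$J(K)-J(K^\star)=\mathbb E|D(K-K^\star)y|^2\asymp|K-K^\star|^2, \tag{2}$$

uniformly on compact subsets of $\mathcal P$.

Condition $(\star)$ implies $p\ge n$. Let $C_\circ$ denote the first $n$ rows of $C$.

**Definition IV.1.** An instance is *regular* if the following hold at $K=K^\star$:

1. $C_\circ$ is invertible, $\operatorname{rank}K=m$, and $\operatorname{rank}\Gamma\ge r-1$.
2. $Q\Sigma$ has $r$ distinct eigenvalues, and $\Gamma_i^\top f\ne0$ for every eigenvector $f$ and every $i$.

To interpret the second condition, write $\xi=S\zeta$ with $\zeta\sim\mathcal N(0,I_r)$ and $S^\top QS=\Lambda$ diagonal. The columns of $S^{-\top}$ are eigenvectors of $Q\Sigma$. Thus $l=\sum_k\lambda_k\zeta_k^2$ with distinct $\lambda_k>0$, and every $b_{ik}:=\mathbb E\,\zeta_ky_i$ is nonzero.

**Proposition IV.2.** *Under $(\star)$, the regular instances form an open set whose complement in $\mathcal P$ has Lebesgue measure zero.*

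*Proof.* By the Hautus test, the eigenvector condition says that $(\Sigma Q,\Gamma_i)$ is controllable. Each requirement therefore says that some member of a finite family of rational functions of $\theta$ is nonzero. It suffices to satisfy each requirement at one instance. This is clear for $\det C_\circ\neq0$.

For the others, set $K_i=[I_{m_i}\ 0]$. Choose the first $\bar p_i$ rows of the matrices $C_i$ jointly in general position, and let the remaining rows be zero. Then $K_i=G_iC_i^\top$ for some $G_i$. The vector $\eta=(x,Kv)$ is standard Gaussian and is an invertible linear function of $\xi$. Consequently

$$\operatorname{rank}\Gamma=\operatorname{rank}\begin{bmatrix}C^\top\\K\end{bmatrix}=m+\min\Big(n,\sum_i(\bar p_i-m_i)\Big)\ge r-1. \tag{3}$$

Take $P\in\mathbb S^n_{++}$ with simple spectrum and no eigenvector in any $\ker C_i$. Take $M\in\mathbb S^m_{++}$ with simple spectrum and no zero entry in any eigenvector. Let $G$ have block rows $[M]_{ii}G_i$, and define $Q$ by

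$$\xi^\top Q\xi=\eta^\top\tilde Q\eta,\qquad \tilde Q=\begin{bmatrix}P&-\epsilon G^\top\\-\epsilon G&\epsilon M\end{bmatrix}.$$

For small $\epsilon>0$ we have $Q\succ0$. Expression (1) equals $\epsilon[M]_{ii}(K_i-G_iC_i^\top)=0$, so $K=K^\star$.

The $\lambda_k$ are the eigenvalues of $\tilde Q$. As $\epsilon\to0$, $n$ of them tend to those of $P$, with eigenvectors tending to $(f,0)$ for eigenvectors $f$ of $P$. By first-order perturbation theory, the others are $\epsilon(\mu+o(1))$, with eigenvectors tending to $(0,g)$, for the eigenpairs $(\mu,g)$ of $M$. So the spectrum is simple for small $\epsilon$, and each $b_{ik}$ tends to $C_if\ne0$ or to $K_i^\top[g]_i\ne0$. ∎

An orthogonal change of the coordinates of $x$ affects neither the observations, nor $K^\star$, nor regularity. By polar decomposition we may therefore normalize regular instances, continuously, so that $C_\circ$ is symmetric positive definite. The set $\mathcal P_\circ$ of all instances with $C_\circ\succ0$ is an open subset of a Euclidean space.

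Define the *local moments*

$$\Phi(K,\theta)=\big(\mathbb E\,l^h,\ \mathbb E\,l^hy_iy_i^\top\big)_{0\le h\le r,\ 1\le i\le N}.$$

They are polynomial in $(K,\theta)$, and each entry can be estimated by a single agent. Under optimal play, they determine the instance locally.

**Proposition IV.3.** *At a regular $\theta\in\mathcal P_\circ$, the partial derivative $\partial_\theta\Phi(K,\theta)$ at $K=K^\star(\theta)$ is injective.*

*Proof.* Hold $K$ fixed. Let a dot denote differentiation at $\theta$ along a line in $\mathcal P_\circ$, and suppose $\dot\Phi=0$. Since the spectrum is simple, $S$ and $\Lambda$ can be chosen smoothly along the line.

Weighting the distribution by $e^{sl/2}$ changes the variance of $\zeta_k$ to $(1-s\lambda_k)^{-1}$. Hence, for small $s$,

$$\log\mathbb Ee^{sl/2}=\sum_{h\ge1}\frac{s^h}{2h}\sum_k\lambda_k^h,\qquad
\frac{\mathbb E\,e^{sl/2}y_iy_i^\top}{\mathbb Ee^{sl/2}}=[V]_{ii}+\sum_{h\ge1}s^h\sum_k\lambda_k^hb_{ik}b_{ik}^\top.$$

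The coefficients of order $h\le r$ are polynomials in $\Phi$, so their derivatives vanish. Inverting a Vandermonde matrix gives first $\dot\lambda_k=0$, and then $\dot b_{ik}b_{ik}^\top+b_{ik}\dot b_{ik}^\top=0$. Since $b_{ik}\ne0$, we get $\dot b_{ik}=0$. Thus $\dot B=0$, where $B=\mathbb E\,\zeta y^\top=S^{-1}\Gamma$.

Both $x$ and $Kv=u-KCx$ are linear in $\zeta$. Write $x=X\zeta$ and $Kv=Y\zeta$. Then

$$XX^\top=I,\quad XY^\top=0,\quad XB=C^\top,\quad YY^\top=KK^\top,\quad YB=K.$$

The last identity gives $\dot YB=0$. If $B$ has rank $r$, then $\dot Y=0$. Otherwise let $w$ span $\ker B^\top$. Then $\dot Y=aw^\top$ for some $a$, and the fourth identity gives $a(Yw)^\top+(Yw)a^\top=0$. If $Yw$ were zero, then $w=X^\top g$ for some $g\ne0$, and $Cg=B^\top w=0$. This is impossible because $C_\circ$ is invertible. Hence $a=0$, and again $\dot Y=0$.

The first two identities now give $\dot X=\Omega X$ with $\Omega$ skew-symmetric, and the third gives $\dot C^\top=\Omega C^\top$. Symmetry of $\dot C_\circ$ yields $\Omega C_\circ+C_\circ\Omega=0$, so $\Omega=0$. Therefore $\dot C=0$ and $\dot X=0$. The block rows of $S$ are $X$ and $KCX+Y$, so $\dot S=0$. Finally, $Q=S^{-\top}\Lambda S^{-1}$ gives $\dot Q=0$. ∎

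## V. Learning with Logarithmic Regret

**Theorem V.1.** *Assume $(\star)$. Algorithm 2 below is deterministic and decentralized, and needs only the dimensions and $T$. For every compact set $\Theta$ of regular instances there is a constant $c$ such that*

$$\sup_{\theta\in\Theta}R_T(\theta)\le c\log T\qquad\text{for all }T\ge2.$$

Restarting with horizons $2^{2^j}$ removes the need to know $T$.

The team first locates $\theta$ roughly in $O(\log T)$ rounds. It then plays its estimate of $K^\star$ over doubling epochs and exchanges local moments through the loss, at bounded expected cost per epoch. The proof needs three lemmas.

### A. Signalling through the Loss

Let $E_i\in\mathcal K$ have a one in the first entry of block $i$ and zeros elsewhere. The coefficient of $\beta^2$ in $J(\beta E_i)$ is a polynomial $\gamma_i(\theta)>0$.

Agent $i$ *signals* $a\in[-1,1]$ as follows. Put $a_\pm=\max(\pm a,0)$. Over four rounds the team plays $\beta E_i$ with $\beta=\sqrt{a_+},-\sqrt{a_+},\sqrt{a_-},-\sqrt{a_-}$. The other agents play zero and need not know $a$. Everyone computes the output $o=(l_1+l_2-l_3-l_4)/2$. Given the past, $o$ has mean $\gamma_ia$, and its variance is bounded on compact sets of instances.

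**Lemma V.2.** *Let $\Theta\subset\mathcal P_\circ$ be compact. Suppose the agents know $\Theta$ and share $\bar\theta\in\Theta$ within distance $\delta$ of $\theta\in\Theta$. For every sufficiently large integer $L$, an agent can transmit any $a\in\mathbb R$ so that all agents obtain the same $\hat a$, with*

$$\mathbb E(\hat a-a)^2\le c(\delta^2+1/L)(1+a^2).$$

*The expected number of rounds is at most $cL(1+a^2)$. The constants depend only on $\Theta$.*

*Proof.* For $k=1,2,\dots$, agent $i$ signals the bit $\mathbf 1\{|a|>2^k\}$ in $2k+1$ groups of $L$ repetitions. Each group average is compared with $\frac12\min_\Theta\gamma_i$, and the majority decides. By Chebyshev's inequality, the error probability is at most $2^{2k+1}(c/L)^{k+1}\le q^k$, where $q=4c/L\le1/8$.

Let $\tau$ be the first $k$ decoded as zero. All agents agree on $\tau$, since they see the same losses. The sender now signals $2^{-\tau}a$, clipped to $[-1,1]$, a further $L$ times. With $\bar o$ the average output, set $\hat a=2^\tau\bar o/\gamma_i(\bar\theta)$.

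Let $k_0\ge1$ be minimal with $|a|\le2^{k_0}$. Then $\mathbb P(\tau<k_0)\le2q$, and $\mathbb P(\tau>k)\le q^k$ for $k\ge k_0$. Hence $\mathbb E4^\tau\le4^{k_0}+4\le c(1+a^2)$. Clipping, the error in $\gamma_i$, and noise contribute at most $cqa^2$, $c\delta^2a^2$ and $c\,\mathbb E4^\tau/L$ to the mean square error. The duration is $4L(\tau+1)^2\le4L\cdot4^\tau$. ∎

### B. Learning from a Rough Estimate

Assign each entry of $\Phi$ to an agent who can estimate it. All choices and ties below are resolved by a common measurable rule.

> **Algorithm 1: Tracking**
>
> **Input:** compact sets $\mathcal A\subset\Theta$ and an integer $L$. Pick $\theta_1=\bar\theta\in\mathcal A$.
>
> For $j=1,2,\dots$:
> 1. Play $K^{(j)}=K^\star(\theta_j)$ for $2^j$ rounds. Let $\hat\Phi_j$ be the empirical local moments, and put $d_j=\hat\Phi_j-\Phi(K^{(j)},\theta_j)$.
> 2. Each agent transmits its entries of $2^{j/2}d_j$ by Lemma V.2. Call the received vector $2^{j/2}\hat d_j$.
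> 3. Let $\theta_{j+1}$ minimize $|\Phi(K^{(j)},\theta')-\Phi(K^{(j)},\theta_j)-\hat d_j|$ over $\theta'\in\mathcal A$.

**Lemma V.3.** *For every compact set $\Theta\subset\mathcal P_\circ$ of regular instances there are $\delta,L,c$ with the following property. If $\theta\in\mathcal A\subset\Theta$ and $\operatorname{diam}\mathcal A\le\delta$, then Algorithm 1 has regret at most $c\log T$ for all $T\ge2$.*

*Proof.* For $\theta'\in\mathcal A$, Taylor expansion gives

$$\Phi(K^{(j)},\theta')-\Phi(K^{(j)},\theta)=\partial_\theta\Phi(K^\star(\theta),\theta)(\theta'-\theta)+O(\delta|\theta'-\theta|).$$

By Proposition IV.3 and compactness, for small $\delta$,

$$|\theta'-\theta|\le c\,|\Phi(K^{(j)},\theta')-\Phi(K^{(j)},\theta)|. \tag{4}$$

Put $\Delta_j=2^j\,\mathbb E|\theta_j-\theta|^2$. Given the past, the samples in step 1 are i.i.d. with bounded variance. So $\mathbb E|\hat\Phi_j-\Phi(K^{(j)},\theta)|^2\le c2^{-j}$, and $2^j\,\mathbb E|d_j|^2\le c(1+\Delta_j)$. Lemma V.2 gives

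$$2^j\,\mathbb E|\hat d_j-d_j|^2\le c(\delta^2+1/L)(1+\Delta_j).$$

Since $\theta$ is a candidate in step 3, inequality (4) yields

$$|\theta_{j+1}-\theta|\le c\big(|\hat\Phi_j-\Phi(K^{(j)},\theta)|+|\hat d_j-d_j|\big).$$

Therefore $\Delta_{j+1}\le c(\delta^2+1/L)\Delta_j+c$, with $c$ independent of $\delta$ and $L$. Choose these so that the coefficient of $\Delta_j$ is at most $1/2$. Then $\Delta_j$ is bounded.

By (2), step 1 costs at most $c\Delta_j$ in expected regret. Step 2 uses gains of norm at most one and lasts at most $cL(1+\Delta_j)$ rounds in expectation. At most $1+\log_2T$ epochs begin by time $T$. ∎

### C. Learning without Prior Information

Fix a finite set $\mathcal K_0$ in the unit ball of $\mathcal K$ such that quadratic polynomials on $\mathcal K$ are determined by their values on $\mathcal K_0$. Put $\bar J=\sum_{K\in\mathcal K_0}J(K)$.

A *survey* does the following for each $K\in\mathcal K_0$. The team plays $K$ once. Each agent then signals the number $1$, and also $\cos y(a)$ and $\sin y(a)$ for each coordinate $y(a)$ that it measured in that round.

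**Lemma V.4.** *From a survey, all agents can compute a vector whose mean $\Psi(\theta)$ is continuous and injective on $\mathcal P_\circ$, with continuous inverse. Its variance is at most $c_0(1+\bar J)^6$, where $c_0$ does not depend on $\theta$.*

*Proof.* Given the measured round, the signal outputs are independent. Products of the outputs and the loss of that round therefore give unbiased estimates of

$$\gamma_i,\qquad J(K),\qquad\gamma_i\,\mathbb E[l^h\cos y(a)],\qquad\gamma_i\gamma_j\,\mathbb E[l^h\cos(y(a)+y(b))].$$

Here $h\in\{0,1\}$, and $a\ne b$ are coordinates belonging to agents $i$ and $j$, possibly equal. Let $\Psi$ collect these means.

Each estimate is a fixed polynomial of degree at most three in the losses. A loss under a gain $|K|\le1$ is a nonnegative Gaussian quadratic form, so its sixth moment is at most $cJ(K)^6\le c\bar J^6$, with constants independent of $\theta$. Hölder's inequality gives the variance bound.

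To invert $\Psi$, use the Gaussian identities

$$\mathbb E\cos\omega^\top y=e^{-\omega^\top V\omega/2},\qquad\mathbb E[l\cos\omega^\top y]=e^{-\omega^\top V\omega/2}\big(J(K)-\omega^\top\Gamma^\top Q\Gamma\omega\big).$$

Taking $\omega=e_a$ and $\omega=e_a+e_b$ recovers $V$ and $\Gamma^\top Q\Gamma$ for $K\in\mathcal K_0$, and hence for all $K$. The matrix $CC^\top=V-I$ determines $C$, because $C_\circ\succ0$. As $y$ and $K$ vary, the vectors $\Gamma V^{-1}y=(C^\top V^{-1}y,Ky)$ are dense in $\mathbb R^r$. So the linear map $Q\mapsto(\Gamma^\top Q\Gamma)_{K\in\mathcal K_0}$ is injective, and $Q$ is determined. Each of these steps is continuous. ∎

Fix increasing compact sets $\Theta_k$ of regular instances in $\mathcal P_\circ$ whose interiors cover all such instances. Let $\delta_k,L_k$ be their constants from Lemma V.3.

> **Algorithm 2: Learning from sensor noise**
>
> 1. Estimate $\bar J$ by median of means, with relative error $1/2$ and failure probability $T^{-3}$. Call the estimate $\hat J$.
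> 2. For $s=1,2,\dots$, estimate $\Psi(\theta)$ from fresh surveys by median of means. Use accuracy $2^{-s}$, failure probability $2^{-s}T^{-3}$ and variance bound $c_0(1+2\hat J)^6$. With $\hat\Psi_s$ the estimate, put
> $$\mathcal A_s=\{\theta'\in\mathcal P_\circ:|\Psi(\theta')-\hat\Psi_s|\le2^{-s}\}.$$
> Stop when, for some $k\le s$, the set $\mathcal A_s$ is a nonempty subset of $\Theta_k$ of diameter at most $\delta_k$.
> 3. Run Algorithm 1 on $(\mathcal A_s,\Theta_k,L_k)$, replacing any gain of norm above $T$ by zero.

*Proof of Theorem V.1.* We may assume $\Theta\subset\mathcal P_\circ$. The total loss from playing each gain in $\mathcal K_0$ once has mean $\bar J$ and variance at most $2\bar J^2$. So step 1 needs $c\log T$ rounds, with $c$ independent of $\theta$.

Let $\mathcal G$ be the event that all estimates in steps 1 and 2 attain their stated accuracy. When step 1 succeeds, $\bar J\le2\hat J\le3\bar J$, so the variance bound in step 2 is valid. Hence $\mathbb P(\mathcal G^c)\le2T^{-3}$. Every gain played has $J(K)\le cT^2$, so $\mathcal G^c$ contributes $O(1)$ to the regret. The same bound covers any bounded range of $T$.

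Choose $k_0$ with $\Theta\subset\operatorname{int}\Theta_{k_0}$. By Lemma V.4 and compactness, there is $s_0\ge k_0$ such that, for $\theta\in\Theta$ and $\theta'\in\mathcal P_\circ$,

$$|\Psi(\theta')-\Psi(\theta)|\le2^{1-s_0}\quad\Longrightarrow\quad\theta'\in\Theta_{k_0}\ \text{ and }\ |\theta'-\theta|\le\delta_{k_0}/2.$$

On $\mathcal G$, each $\mathcal A_s$ contains $\theta$. Step 2 therefore stops with $k\le s\le s_0$, after at most $c\log T$ rounds with gains of norm at most one. The final $\mathcal A_s$ is compact, being closed in $\Theta_k$. For large $T$ no gain is replaced in step 3, since $K^\star$ is bounded on $\Theta_{s_0}$. Lemma V.3 bounds the remaining regret. ∎

### D. Unknown Noise Covariances

Now let $v\sim\mathcal N(0,V_{vv})$, where $V_{vv}\succ0$ is block diagonal and unknown. The subscript $-i$ means that agent $i$'s block is omitted.

**Theorem V.5.** *Suppose $m_i\le\bar p_i$ and $\sum_{j\ne i}(\bar p_j-m_j)\ge n$ for every $i$. Add to regularity the requirement that $\operatorname{rank}\Gamma_{-i}=r-m_i$ for all $i$. Then almost every $\theta=(Q,C,V_{vv})$ is regular, and Theorem V.1 holds for this larger model.*

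*Proof.* The rank of $\Gamma_{-i}$ is at most $r-m_i$, and equality implies $\operatorname{rank}C_{-i}=n$. The computation (3) without agent $i$ shows that equality is attained, so it is generic. Restrict $\mathcal P_\circ$ to the open set where every $C_{-i}$ has rank $n$. Two arguments need changes.

In Proposition IV.3, $\dot B=0$ follows as before. Since $K_iv_i$ is independent of $y_{-i}$, the rows of $[Y]_i$ span $\ker B_{-i}^\top$. Projecting the rows of $K_iB_i^\top=K_iC_iX+[Y]_i$ orthogonally onto this kernel gives $[Y]_i$. So $Y$ is a smooth function of $B$, and $\dot Y=0$. The rest of the proof gives $\dot Q=0$ and $\dot C=0$. The moments $\mathbb E\,y_iy_i^\top$ then give $\dot V_{vv}=0$.

In Lemma V.4, we recover $V$ and, at $K=0$, the matrix $\Gamma^\top Q\Gamma=CQ_{xx}C^\top$. This gives a basis matrix $C'$ for the range of $C$, so that $CC^\top=C'MC'^\top$ for some $M$. The off-diagonal blocks of $V$ give $C_i'MC_{-i}'^\top$, hence $C_i'M$ for every $i$, and hence $M$. Thus $CC^\top$ and $V_{vv}$ are recovered continuously. ∎

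## VI. Lower Bounds

We return to Assumption III.1.

**Theorem VI.1.** *Let $\Theta\subset\mathcal P$ have nonempty interior. There is $c>0$ such that, for all large $T$:*

*(a) Every pooled algorithm has $\sup_\Theta R_T\ge c\log T$.*

*(b) If $(\star)$ fails, every pooled algorithm has $\sup_\Theta R_T\ge c\sqrt T$.*

*(c) If $r\ge3$, in particular if $N\ge2$, every loss-only algorithm has $\sup_\Theta R_T\ge c\sqrt T$.*

For compact $\Theta$, the bandit bound of [3] matches (b) and (c). The idea behind (b) is to rotate the error in estimating the state. A change of cost can hide such a rotation if the information that the agents measure but do not act on leaves two state directions free.

We use smooth curves $\theta_\epsilon=(Q_\epsilon,C)$ in $\Theta$, and write $Q=Q_0$ and $K=K^\star(\theta_0)$. A curve *moves the optimum* if $K^\star(\theta_\epsilon)$ has nonzero derivative at $\epsilon=0$. By (1), this holds exactly when $[\dot Q\Gamma_i]_{u_i}\ne0$ for some $i$.

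**Lemma VI.2.** *Suppose a curve moves the optimum. Suppose also that, for small $\epsilon$ and every gain $K'$, the laws of one round's feedback under $\theta_0$ and $\theta_\epsilon$ have KL divergence at most $c\epsilon^2|K'-K|^2$. Then every algorithm using that feedback has $\sup_\Theta R_T\ge c\sqrt T$ for large $T$.*

*Proof.* Take $\epsilon=T^{-1/4}$, so that $\rho=|K^\star(\theta_\epsilon)-K|\ge c\epsilon$. We may assume $R_T(\theta_0)\le\sqrt T$. By the chain rule and (2), the divergence between the two histories is at most $c\epsilon^2R_T(\theta_0)\le c$. Apply the Bretagnolle–Huber inequality to $\{|K^t-K|\ge\rho/2\}$ and sum over $t$. This gives $R_T(\theta_0)+R_T(\theta_\epsilon)\ge cT\rho^2$. ∎

*Proof of Theorem VI.1.* For (a) and (b), choose $\theta_0$ in the interior of $\Theta$ with $\operatorname{rank}C=\min(n,p)$ and every $C_i\ne0$. Define $Q_\epsilon$ through the loss

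$$l=(x',u)^\top Q\,(x',u),\qquad x'=U_\epsilon x+F_\epsilon u, \tag{5}$$

where $U_0=I$, $F_0=0$ and $\dot F\ne0$. The matrices $U_\epsilon$ and $F_\epsilon$ will depend only on $C$ and $K$. With $\dot F_i$ the $i$th block column of $\dot F$,

$$[\dot Q\Gamma_i]_{u_i}=\dot F_i^\top Q_{xx}C_i^\top+\text{terms that do not involve }Q_{xx}.$$

For some $i$ this is a nonconstant affine function of $Q_{xx}$. Since $K$ does not depend on $Q_{xx}$, an arbitrarily small change of $Q_{xx}$ ensures that the curve moves the optimum. We will also use that, given $y$, the state has law $\mathcal N(\Pi C^\top y,\Pi)$, where $\Pi=(I+C^\top C)^{-1}$.

*(a)* Take $U_\epsilon=I$ and $F_\epsilon=\epsilon F$ with $F\ne0$. We may assume $\sup_\Theta R_T\le\log T$. Reveal $(y,x')$ after each round, which determines the loss. Given $y$ and $u$, we have $x'\sim\mathcal N(\Pi C^\top y+\epsilon Fu,\Pi)$. By (2), the Fisher information of the first $t$ rounds is at most $c\sum_{s\le t}\mathbb E|K^s|^2\le c(t+\log T)$.

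Some entry $\psi(\epsilon)$ of $K^\star(\theta_\epsilon)$ has derivative bounded away from zero on a small interval. For a fixed smooth prior on that interval, the van Trees inequality gives $\mathbb E|K^t-K^\star(\theta_\epsilon)|^2\ge c/(t+\log T)$. Summing over $t$ proves (a).

*(b)* We construct a curve (5) satisfying

$$U_\epsilon\Pi U_\epsilon^\top=\Pi,\qquad F_\epsilon K=(I-U_\epsilon)\Pi C^\top. \tag{6}$$

If $\operatorname{rank}K<m$, take $U_\epsilon=I$ and $F_\epsilon=\epsilon F$, where $F\ne0$ and $FK=0$.

Suppose instead that $\operatorname{rank}K=m$. Since $K_i=G_iC_i^\top$, we have $m_i\le\bar p_i$ and $\ker C_i^\top\subset\ker K_i$. As $(\star)$ fails, the space $\mathcal X=C^\top\ker K$ satisfies

$$\dim\mathcal X\le\sum_i(\operatorname{rank}C_i-m_i)\le n-2.$$

Also $\dim\mathcal X\le p-m$, so $\dim\mathcal X<\operatorname{rank}C$. We can therefore choose linearly independent $a,b\perp\mathcal X$ with $Ca\ne0$. For $W=ab^\top-ba^\top$, the matrix $WC^\top$ is nonzero and vanishes on $\ker K$. Put

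$$U_\epsilon=\exp(\epsilon W\Pi^{-1}),\qquad F_\epsilon=(I-U_\epsilon)\Pi C^\top K^+.$$

Skew-symmetry of $W$ gives the first identity in (6). Every term in the power series of $(I-U_\epsilon)\Pi C^\top$ ends in $WC^\top$. This matrix therefore vanishes on $\ker K$, which gives the second identity. Moreover, $\dot FK=-WC^\top\ne0$.

In both cases, (6) shows that under a gain $K'$ the law of $x'$ given $y$ is

$$\mathcal N\big(\Pi C^\top y+F_\epsilon(K'-K)y,\ \Pi\big).$$

The divergence between the laws of $(y,x')$ is thus at most $c\epsilon^2|K'-K|^2$. The feedback $(y,l)$ is a function of $(y,x')$ that does not depend on $\epsilon$, so Lemma VI.2 applies.

*(c)* By (b) we may assume $(\star)$. Choose a regular $\theta_0$ in the interior of $\Theta$, with $S$, $\Lambda$ and $B$ as in Section IV. For skew-symmetric $W$, let

$$Q_\epsilon=S^{-\top}e^{-\epsilon W}\Lambda e^{\epsilon W}S^{-1}.$$

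Then $\dot Q=S^{-\top}ZS^{-1}$, where $Z=\Lambda W-W\Lambda$ can be any symmetric matrix with zero diagonal.

The rows of $B_1=S^{-1}\Gamma_1$ are nonzero, so its range contains a vector $b$ with no zero entry. Put $d=S^{-1}e_{n+1}\neq0$. If no $W$ moved the optimum, we would have $d^\top Zb=0$ for all such $Z$. This means $d_k/b_k+d_j/b_j=0$ for all $j\ne k$, which forces $d=0$ when $r\ge3$. So we can fix a $W$ that moves the optimum.

Under a gain $K'$, the loss is distributed as the squared norm of a vector of independent centered Gaussians. Their variances $\lambda_k(K',\epsilon)$ are the ordered eigenvalues of $\Sigma_{K'}^{1/2}Q_\epsilon\Sigma_{K'}^{1/2}$. We claim that

$$|\lambda_k(K',\epsilon)-\lambda_k(K',0)|\le c\,|\epsilon|\min(1,|K'-K|)\,\lambda_k(K',0).$$

Near $K$, the eigenvalues are smooth and positive, and the difference vanishes when $\epsilon=0$ and when $K'=K$. This gives the claim there. Away from $K$, it follows from $(1-c|\epsilon|)Q\preceq Q_\epsilon\preceq(1+c|\epsilon|)Q$ and monotonicity of eigenvalues.

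The two Gaussian vectors, and hence the two losses, have divergence at most $c\epsilon^2|K'-K|^2$. Lemma VI.2 completes the proof. ∎

An exceptional set in Theorem V.1 is unavoidable. If $Q_{ux}=0$, then $K^\star=0$. The first case of (b) then gives worst-case regret $\Omega(\sqrt T)$ on every neighborhood of that instance, whatever the dimensions.

## VII. Example

The example simulated in [3] has a scalar state and two scalar agents, with

$$y_i=x+v_i,\qquad l=(x+u_1+u_2)^2+u_1^2+u_2^2.$$

Condition $(\star)$ holds with equality. Equation (1) gives $K^\star=-I/5$, and $\Gamma$ has rank $2=r-1$. In the standard Gaussian coordinates $(x,v_1,v_2)$, the optimal loss has matrix

$$\frac1{25}\begin{bmatrix}11&-2&-2\\-2&2&1\\-2&1&2\end{bmatrix}.$$

Its eigenvalues are $1/25$ and $(7\mp2\sqrt6)/25$, with eigenvectors $(0,1,-1)$ and $(-2\pm\sqrt6,1,1)$. The corresponding linear forms have covariances $\pm1$ and $-1\pm\sqrt6$ with the measurements, and none of these is zero.

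The instance is therefore regular, and Algorithm 2 has regret $O(\log T)$ uniformly on a neighborhood of it. On that neighborhood, every loss-only algorithm has worst-case regret $\Omega(\sqrt T)$. So does a single agent holding both sensors and both decisions, measured against its own optimum.

## VIII. Conclusions and Future Research

For generic Gaussian teams with known, independent sensor noises, bandit feedback allows logarithmic regret exactly when $(\star)$ holds. The result concerns the dependence on $T$. Our constants are not explicit and may be large near irregular instances. The algorithm uses the Gaussian model and the state dimension, and we make no claim of computational efficiency. Open questions include the exact threshold for unknown noise covariances, the optimal constant in front of $\log T$, and the extension to dynamic teams.

## Appendix

The comparator in [3] is the best gain in hindsight with operator norm at most a given $b_K$. If $\|K^\star\|_2\le b_K$, the expected regret against that comparator exceeds $R_T$ by the quantity below, which does not depend on the algorithm.

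**Lemma A.1.** *Let $f(K)=\sum_{t\le T}|Hx_t+DKy_t|^2$ and suppose $\|K^\star\|_2\le b_K$. Then, uniformly in $T$ and on compact sets of instances,*

$$0\le\mathbb E\Big[f(K^\star)-\min_{K\in\mathcal K,\ \|K\|_2\le b_K}f(K)\Big]\le c.$$

*Proof.* The lower bound holds because $K^\star$ is feasible. The gradient $g$ of $f$ on $\mathcal K$ at $K^\star$ is a sum of centered i.i.d. terms, so $\mathbb E|g|^2\le cT$. The Hessian is a sum of i.i.d. terms with bounded variance and mean at least $\alpha I$, for some $\alpha>0$. By Chebyshev's inequality, it is at least $\alpha TI/2$ outside an event of probability at most $c/T$.

Outside that event, the gap is at most $|g|^2/(\alpha T)$. On it, convexity and the bounded domain limit the gap to $c|g|$. The Cauchy–Schwarz inequality bounds this second contribution by $c\sqrt{T}\cdot\sqrt{1/T}=c$. ∎
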